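# OPTIMAL GAUSSIAN APPROXIMATION IN PROPORTIONAL HAZARDS MODELS WITH CONTINUOUS MARKS

Claude

*Autonomous unpublished manuscript*

Inference in the mark-specific proportional hazards model rests on a theorem of Sun, Gilbert and McKeague [*Ann. Statist.* **37** (2009) 394–426], by which a normalized estimator of the cumulative regression function converges weakly to a Gaussian martingale. We construct a randomized estimator with the same limit whose Gaussian approximation holds in total variation, for the whole path, at the best possible polynomial rate. If the mark is $d$-dimensional and the regression function has Hölder order $s>d/2$, the error is $n^{1/2-s/d}$ up to a logarithmic factor. No smoothness of the baseline hazard is required. In the original setting this gives confidence bands for cumulative vaccine efficacy with coverage error $O(n^{-3/2}\log^{12}n)$. At the cost of a constant factor in the variance, the rate persists when the subjects are dependent and the baseline hazard responds to earlier failures.

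*Key words and phrases.* Competing risks, coverage error, Gaussian white noise, partial likelihood, total variation, vaccine trial.

**1. Introduction.** Cause-specific Cox regression, as formulated by Prentice et al. [14], deals with a finite list of causes. In an HIV vaccine trial the cause of failure is better described by a continuous mark $v$, such as the genetic distance between the infecting virus and the vaccine strain. For such data Sun, Gilbert and McKeague [18] proposed the model

$$\lambda(t,v|z(t))=\lambda_0(t,v)\exp\{\beta(v)^Tz(t)\},\tag{1}$$

with $\lambda_0$ and the $p$-dimensional function $\beta$ unspecified. When the first covariate indicates vaccination, the efficacy against mark $v$ is $\mathrm{VE}(v)=1-\exp\{\beta_1(v)\}$. Its integral $\mathrm{CV}(v)$ is the cumulative efficacy.

The simultaneous bands and tests in [18] derive from Theorem 4 of that paper. It concerns i.i.d. subjects and a scalar mark, with $\beta$ and $\lambda_0$ twice continuously differentiable in $v$. It states that the normalized error of an integrated kernel estimator of $\beta$ converges weakly, on interior intervals, to a Gaussian martingale with covariance $\int^v\Sigma(x)^{-1}dx$, where $\Sigma$ is the mark-specific information. It gives no bound on the error of this approximation.

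This article determines how accurate such an approximation can be. We prove three things.

- For i.i.d. subjects there is an estimator with the same limit whose normalized error is within $n^{1/2}(\log^6n/n)^{s/d}$, in total variation, of a Gaussian process with an observed covariance. The result covers the whole mark space $[0,1]^d$, any Hölder order $s>d/2$ of $\beta$, and baselines with no smoothness. For $d=1$ and $s=2$ the error is far below the usual Berry–Esseen order $n^{-1/2}$.
- The same accuracy is attainable, with a larger but bounded covariance, for dependent subjects and a random predictable baseline. Transmission between participants is therefore allowed. The information need not stabilize, as it does in the theory of Andersen and Gill [1].
- No estimator that reports a bounded covariance can improve the exponent $1/2-s/d$.

Later work on mark-specific hazards has treated strata, missing marks and multivariate marks [8, 17], to our knowledge only to first order. One-step estimators of cumulative time-varying effects were studied by Martinussen, Scheike and Skovgaard [11]. Second-order methods for a finite-dimensional Cox coefficient are given by Gu [7] and Pierce and Bellio [13].

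The closest quantitative results concern the approximation of independent observations by white noise; see Brown and Low [3] and Grama and Nussbaum [6]. Reiß [16] obtained the bound $n^{1/2-s/d}$ for regression on a grid with errors that are already Gaussian. For densities bounded away from zero, with $d=1$ and $1/2<s\le1$, Ray and Schmidt-Hieber [15] showed that the Le Cam distance has the much larger order $n^{(1-2s)/(4s+2)}$. We reach the Gaussian regression exponent by letting the noise covariance exceed its limit by a vanishing amount. A further difficulty in model (1) is that the risk sets depend on earlier outcomes through unknown mechanisms, so they cannot be conditioned on as a fixed design.

Several ingredients have precedents. Lou, Bresler and Pananjady [9, 10] transform experiments by means of nearly positive signed kernels, using Hermite expansions in [10]. Our elimination of an unknown parameter from an analytic function is in the spirit of Nacu and Peres [12]. The weights for dependent data are a block form of the decorrelation of Deshpande et al. [5]. The lower bound compares Bayes risks, as in [4, 15].

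Section 2 constructs the estimator, states the results and applies them to vaccine efficacy. Section 3 discusses their limitations. All proofs are in the Appendix.

## 2. Gaussian approximation in the mark-specific model.

2.1. *Corrected local partial likelihood.* Rescale the follow-up period to $[0,1]$ and let the marks lie in $\mathcal V=[0,1]^d$. For subject $i$, let $Y_i(t)$ be the at-risk indicator and $Z_i(t)$ the covariate. Let $N_i(dt,dv)$ put unit mass at the observed failure time and mark, if there is one. We read (1) as an intensity model. That is, $Y_i$, $Z_i$ and $\lambda_0$ are predictable for a filtration $\mathcal F_t$, there are no simultaneous failures, and $N_i$ has compensator $Y_i(t)\lambda(t,v|Z_i(t))\,dt\,dv$.

Fix an entire function $\Phi:\mathbb C^p\to\mathbb C^q$, real on $\mathbb R^p$, with Jacobian $\dot\Phi$. The estimand is

$$B(v)=\int_{[0,v]}\Phi(\beta(x))\,dx .$$

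The identity map gives the cumulative regression function, and $\Phi(\beta)=1-e^{\beta_1}$ gives $\mathrm{CV}$. We write $|\cdot|$ for Euclidean and operator norms and $\preceq$ for the order of symmetric matrices. For large $n$ put

$$\gamma=\log\log n,\quad \rho=(\gamma\log n)^{1/2},\quad L=\lfloor(n/\rho^{11})^{1/d}\rfloor,\quad J=L^d,$$

$$b=n/J\sim\rho^{11},\quad \sigma=\gamma^{-1}b^{-1/2},\quad r=\gamma^2\rho^2b^{-1/2},\quad Q=\lceil\rho^2\rceil .$$

Divide $\mathcal V$ into cubes $\mathcal C_1,\dots,\mathcal C_J$ of side $1/L$, and fix an integer $k\ge0$. On $\mathcal C_j$ let $e(v)\in\mathbb R^m$ be the rescaled copy of a fixed orthonormal basis of the polynomials of degree at most $k$, so that $J\int_{\mathcal C_j}ee^T=I_m$. For $\theta\in\mathbb R^{mp}$ define

$$\beta_\theta(v)=(e(v)^T\otimes I_p)\theta,\qquad f(\theta)=J\int_{\mathcal C_j}e(v)\otimes\Phi(\beta_\theta(v))\,dv .$$

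The entire function $f$ depends on neither $j$ nor $n$.

The data are used in stages $g=0,\dots,Q$. Put $n_g=\lfloor n/(\gamma\rho)^2\rfloor$ for $g\ne1$, $n_1=n-Qn_0$ and $b_g=n_g/J$. Thus $n_1/n=1-O(\gamma^{-2})$. There are two versions of the procedure.

- In *version A*, the stages are disjoint groups of $n_g$ subjects, each with its own risk sets, and $R=(\log\gamma)^{1/2}$.
- In *version B*, the stages are consecutive time intervals of lengths $n_g/n$, all subjects enter the risk sets, and $R=M$, the constant in Condition B below.

Let $Y_i^R(t)=Y_i(t)I\{|Z_i(t)|\le R\}$ and $\xi_i(t,v)=e(v)\otimes Z_i(t)$. Let $\mathcal N_{gj}$ be the set of failures in stage $g$ that have mark in $\mathcal C_j$ and occur while $Y_i^R=1$. If $\nu\in\mathcal N_{gj}$ is the failure of subject $i$ at $(t,v)$, its log partial likelihood is

$$l_\nu(\theta)=\theta^T\xi_i(t,v)-\log\sum_{i'}Y^R_{i'}(t)\exp\{\theta^T\xi_{i'}(t,v)\},$$

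where $i'$ ranges over the subjects of the stage.

*Step 1: pilot estimates and weights.* Let $\hat\theta_j$ maximize $\sum_{\mathcal N_{0j}}l_\nu$. Put $D_j=\dot f(\hat\theta_j)$ and $\Gamma_\nu=-l_\nu''(\hat\theta_j)$. Note that $\Gamma_\nu$ does not depend on which subject fails. We assign a predictable weight matrix $A_\nu$ to each $\nu\in\mathcal N_{gj}$, $g\ge1$, and a covariance $\Omega_j$ to each cube.

In version A, let $\hat{\mathcal I}_j=b_0^{-1}\sum_{\mathcal N_{0j}}\Gamma_\nu$ and $C_j=D_j\hat{\mathcal I}_j^{-1}D_j^T$. With $C_j^0$ the leading $q\times q$ block of $C_j$, set

$$A_\nu=\hat{\mathcal I}_j^{-1}/b_g,\qquad \Omega_j=C_j^0+\bigl(|C_j-I_m\otimes C_j^0|+\gamma^{-1}\bigr)I_q .$$

In version B, let $\kappa=2M^3e^{M(M+1)}$. Cut stage $g$ into consecutive subintervals of relative lengths $1/\{a(a+1)\}$, $a=1,\dots,\lceil\gamma^2\rceil$, and a remainder that gets weight zero. Put $b_{ga}=b_g/\{a(a+1)\}$. For a given cube, let $\Gamma_{(a)}$ be the sum of the $\Gamma_\nu$ in subinterval $a$. Starting from $T_0=I$, use the weight $A_\nu=T_{a-1}/(\kappa b_{ga})$ in that subinterval. Then set

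$$T_a=T_{a-1}\Bigl(I-\frac{\Gamma_{(a)}}{\kappa b_{ga}}\Bigr)\quad\text{if}\quad \kappa^{-1}I\preceq\Gamma_{(a)}/b_{ga}\preceq\kappa I,\tag{2}$$

and $T_a=0$ otherwise. Take $\Omega_j=\omega I_q$, where $\omega\ge1$ is a sufficiently large constant depending only on $M,p,d,k$ and $\Phi$.

*Step 2: a one-step estimate.* Define $U_{gj}(\theta)=\sum_{\mathcal N_{gj}}A_\nu l_\nu'(\theta)$ and

$$\hat f_j=f(\hat\theta_j)+D_jU_{1j}(\hat\theta_j),\qquad \hat H_j=\sum_{\mathcal N_{1j}}D_jA_\nu\Gamma_\nu A_\nu^TD_j^T,\qquad H_j=b^{-1}I_m\otimes\Omega_j-\sigma^2I .$$

For variables $w\in\mathbb C^{mq}$ and $\vartheta\in\mathbb C^{mp}$, put $\zeta_\nu(w)=A_\nu^TD_j^Tw/\sigma$ and form the power series

$$F_{1j}(w,\vartheta)=\exp\Bigl\{\frac{w^T[f(\hat\theta_j+\vartheta)-\hat f_j]}{\sigma}+\frac{w^T\hat H_jw}{2\sigma^2}+\sum_{\mathcal N_{1j}}\bigl[l_\nu(\hat\theta_j+\vartheta+\zeta_\nu(w))-l_\nu(\hat\theta_j+\vartheta)\bigr]\Bigr\}.\tag{3}$$

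*Step 3: elimination of $\vartheta$.* Write a power series as $F(w,\vartheta)=F(w,0)+\sum_a\vartheta_a\mathsf D_aF(w,\vartheta)$, assigning each monomial that involves $\vartheta$ to the first coordinate $\vartheta_a$ it contains. For $g=2,\dots,Q$ put

$$F_{gj}(w,\vartheta)=F_{g-1,j}(w,\vartheta)+\sum_aU_{gj,a}(\hat\theta_j+\vartheta)\,\mathsf D_aF_{g-1,j}(w,\vartheta).\tag{4}$$

These series have real coefficients and equal $1$ at $w=0$. We measure them by the submultiplicative norm

$$\Bigl\|\sum c_{\alpha\alpha'}w^\alpha\vartheta^{\alpha'}\Bigr\|=\sum|c_{\alpha\alpha'}|\rho^{|\alpha|}r^{|\alpha'|},$$

where $|\alpha|$ is the degree of a multi-index.

*Step 4: randomization.* Let $\varphi$ be the standard normal density on $\mathbb R^{mq}$ and $\mathrm{He}_\alpha$ the associated monic Hermite polynomials. If $F(w)=\sum c_\alpha w^\alpha$ has $c_0=1$ and $\|F-1\|\le1$, then by Lemma A.1

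$$\varphi_F(x)\ \propto\ \varphi(x)\,I\{|x|_\infty\le\rho/2\}\sum_{|\alpha|\le\rho^2/4}c_\alpha\mathrm{He}_\alpha(x)$$

defines a probability density. Given the data, draw independently $X_j\sim\varphi_{F_{Qj}(\cdot,0)}$, $G_j\sim N(0,H_j-\hat H_j)$ and a standard $q$-dimensional Brownian sheet $W'$. Put

$$y_j=\hat f_j+\sigma X_j+G_j .$$

Let $\tilde\Omega=\Omega_j$ on $\mathcal C_j$, and $a_j(v)=\int_{\mathcal C_j\cap[0,v]}e(x)\,dx$. Let $\Pi$ be the $L^2$ projection onto the piecewise polynomials of degree at most $k$. The estimator is

$$\tilde B(v)=\sum_j(a_j(v)^T\otimes I_q)y_j+n^{-1/2}\int(1_{[0,v]}-\Pi1_{[0,v]})\,\tilde\Omega^{1/2}dW'.\tag{5}$$

If Step 1 is undefined, take $\tilde B=0$ and $\tilde\Omega=I$ in version A, or $\tilde B=0$ and $\tilde\Omega=\omega I$ in version B. If $X_j$ or $G_j$ is undefined, take $y_j=\hat f_j$.

The motivation is as follows. When $\hat\theta_j+\vartheta$ is the true parameter, the sum in (3) is the logarithm of a partial likelihood ratio, which has mean one even for imaginary $w$. Noise generated from $F_{1j}(\cdot,\vartheta)$ would therefore make $y_j$ almost exactly normal. The true $\vartheta$ is unknown, but each use of (4) adds a term of mean zero at that value and halves the dependence on $\vartheta$.

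2.2. *Asymptotic results.* For $R\le\infty$ define

$$\mathbf S^R(t,\beta)=n^{-1}\sum_iY_i^R(t)e^{\beta^TZ_i(t)}\bigl(1,Z_i(t),Z_i(t)Z_i(t)^T\bigr).$$

Let $\mathcal J(s_0,s_1,s_2)=s_2-s_1s_1^T/s_0$, with value zero when $s_0=0$. For i.i.d. subjects put

$$\Sigma^R(v)=\int_0^1\mathcal J\bigl(E\mathbf S^R(t,\beta(v))\bigr)\lambda_0(t,v)\,dt .$$

Then $\Sigma=\Sigma^\infty$ is the information matrix of [18]. Fix $s>0$ and $M\ge1$.

CONDITION A.

- (A.1) The function $\beta$ and its partial derivatives up to order $\lceil s\rceil-1$ are bounded by $M$. Those of the highest order are Hölder with exponent $s+1-\lceil s\rceil$ and constant $M$.
- (A.2) The subjects' histories are i.i.d. and generate $\mathcal F_t$. The baseline is nonrandom and $\int_0^1\lambda_0(t,v)\,dt\le M$ for all $v$.
- (A.3) $E\iint|Z_1(t)|^2N_1(dt,dv)<\infty$, and $\Sigma^M(v)\succeq M^{-1}I$ for all $v$.

CONDITION B.

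- (B.1) Condition (A.1) holds, and the predictable process $\lambda_0$ is bounded by $M$.
- (B.2) With probability at least $1-\pi_n$, we have $\lambda_0(t,v)\mathcal J(\mathbf S^M(t,\beta(v)))\succeq M^{-1}I$ for all $t$ and $v$.

The identity $x^T\mathcal J(E\mathbf S^R)x=\min_cE[Y^Re^{\beta^TZ}(x^TZ-c)^2]$ shows that $\Sigma^R$ increases with $R$. By (A.3) and dominated convergence, $\Sigma^R\to\Sigma$ in $L^1$. Under the conditions of [18], with $\lambda_0$ bounded as in the proofs there, these functions are continuous and $\Sigma$ is positive definite. Dini's theorem then makes the convergence uniform. Hence those conditions imply Condition A with $d=1$, $s=2$ and some $M$.

Condition B allows the baseline, the covariates and the censoring to depend on the past of the whole trial. In a two-arm trial, (B.2) asks only that the baseline stay away from zero and that a fixed fraction of each arm remain at risk.

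For a nonnegative definite matrix function $\Omega$, write $W_\Omega(v)=\int_{[0,v]}\Omega^{1/2}dW$, where the standard Brownian sheet $W$ is *independent of* $\Omega$. We assess an estimator and its reported covariance by

$$\Delta_n(\tilde B,\tilde\Omega)=d_{TV}\Bigl\{\bigl(\tilde\Omega,\ n^{1/2}(\tilde B-B)\bigr),\ \bigl(\tilde\Omega,\ W_{\tilde\Omega}\bigr)\Bigr\}.$$

Here the processes are random elements of $C(\mathcal V)^q$, and $d_{TV}$ is the largest difference between the probabilities that the two laws give to an event. Put

$$\varepsilon_n=n^{1/2}\{(\log n)^6/n\}^{s/d}.$$

In Theorems 1 and 3, $n$ is assumed to exceed a threshold depending only on $s,M,p,d,k$ and $\Phi$.

THEOREM 1. *Let $d/2<s\le k+1$. Under Condition A, version A satisfies $\Delta_n(\tilde B,\tilde\Omega)\le\varepsilon_n$.*

Version A uses neither $s$ nor $M$. The next theorem shows that the splitting and the randomization cost nothing to first order.

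THEOREM 2. *Fix a law satisfying the conditions of Theorem 1, and let $\Omega=\dot\Phi(\beta)\Sigma^{-1}\dot\Phi(\beta)^T$.*

(a) *We have $\int|\tilde\Omega-\Omega|\to0$ in probability, and $n^{1/2}(\tilde B-B)$ converges weakly to $W_\Omega$ in $C(\mathcal V)^q$. If $\Sigma$ is continuous and $\Sigma^R\to\Sigma$ uniformly, then $\sup|\tilde\Omega-\Omega|\to0$ in probability.*

(b) *Two independent runs of Step 4 on the same data give estimators that differ by $o_p(n^{-1/2})$, uniformly on $\mathcal V$.*

For $d=1$ and $\Phi$ the identity, the limit in (a) is the Gaussian martingale of Theorem 4 of [18], now on all of $[0,1]$.

THEOREM 3. *Let $d/2<s\le k+1$. Under Condition B, version B satisfies*

$$d_{TV}\{n^{1/2}(\tilde B-B),\ \omega^{1/2}W\}\le\varepsilon_n+2\pi_n .$$

THEOREM 4. *Let $s>0$, suppose that $\dot\Phi(0)\ne0$, and let $M$ exceed a constant depending on $p$. For every $C_0>0$ there is $c>0$ such that the following holds for all large $n$. If a possibly randomized estimator $(\check B,\check\Omega)$ satisfies $P(\int|\check\Omega|\le C_0)\ge1/2$ for every law $P$ obeying Condition A, then*

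$$\sup_P\Delta_n(\check B,\check\Omega)\ge c\min(1,n^{1/2-s/d}),$$

*the supremum being over these laws.*

The estimator of Theorem 1 meets this requirement on the covariance for a suitable $C_0$. The laws used to prove Theorem 4 also obey Condition B with exponentially small $\pi_n$. Thus the exponent is optimal in both Theorems 1 and 3, and uniform approximation in total variation is possible exactly when $s>d/2$.

2.3. *Confidence bands for vaccine efficacy.* Take $d=q=1$ and $\Phi(\beta)=1-e^{\beta_1}$, and put $\Theta(v)=\int_0^v\tilde\Omega$. Let $u_\alpha$ be the upper $\alpha$-quantile of the maximum absolute value of a Brownian bridge on $[0,1/2]$. Following [18], consider the band

$$\tilde B(v)\pm n^{-1/2}u_\alpha\{\Theta(1)+\Theta(v)\}/\Theta(1)^{1/2},\qquad 0\le v\le1 .$$

Given $\tilde\Omega$, the process $W_{\tilde\Omega}$ is Brownian motion run on the clock $\Theta$, and for it the band is exact. Under the conditions of Theorem 1, the probability of covering $\mathrm{CV}$ is therefore within $\varepsilon_n$ of $1-\alpha$. For $s=2$ and $k\ge1$ the error is at most $n^{-3/2}\log^{12}n$. For version B one adds $2\pi_n$.

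Pointwise results also follow. Take $\Phi$ to be the identity and put $\tilde\beta_h(v)=\int K_h(x-v)\,d\tilde B(x)$, with a kernel $K$ as in [18]. Up to $\varepsilon_n$ in total variation, these variables are jointly normal given $\tilde\Omega$, with means $K_h*\beta(v)$ and variances $n^{-1}\int K_h^2(x-v)\tilde\Omega(x)\,dx$. Under the model conditions of [18], Theorem 2 then gives, at interior points,

$$(nh)^{1/2}\{\tilde\beta_h(v)-\beta(v)\}\xrightarrow{\mathcal D}N\Bigl(0,\ \Sigma(v)^{-1}\int K^2\Bigr)$$

whenever $nh^5\to0$. This is the limit in Theorem 3 of [18], without the requirement $nh^2\to\infty$.

2.4. *Testing vaccine efficacy.* Return to $B=\mathrm{CV}$. If the vaccine has no effect, the law of $n^{1/2}\tilde B$ is approximated by that of $W_{\tilde\Omega}$. If its effect does not depend on the mark, the law of $n^{1/2}\{\tilde B(v)-v\tilde B(1)\}$ is approximated by that of $W_{\tilde\Omega}(v)-vW_{\tilde\Omega}(1)$. Both reference processes can be simulated given $\tilde\Omega$. Any test calibrated in this way has level error at most $\varepsilon_n$, or $\varepsilon_n+2\pi_n$ for version B. The test statistic may be discontinuous and may change with $n$.

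**3. Discussion.** The upper bounds concern the new estimator (5) and give no rate for the kernel estimator of [18]. The tuning constants were chosen to simplify the proofs. The sample sizes they require are far beyond those of vaccine trials, and we make no claim about performance in small samples. We have not determined the optimal power of the logarithm, or the smallest covariance attainable under Condition B.

## APPENDIX

Until the proof of Theorem 4, the constants $c,C>0$ depend only on $s,M,p,d,k,\Phi$, and $n$ is large. We write $x\lesssim x'$ for $x\le Ce^{CR}x'$. In both versions $Ce^{CR}=\gamma^{o(1)}$. Put $\delta=r/\gamma\sim\gamma\rho^{-7/2}$, so that $\rho b_g^{-1/2}\le2\delta$ for all $g$. Since $e^{-c\rho^2}=n^{-c\gamma}$, powers of $n$ can be absorbed in this quantity by reducing $c$. The total variation norm of a signed measure is written $\|\cdot\|_1$.

Fix a smooth even function $\chi:\mathbb R^{mq}\to[0,1]$ that equals one for $|u|_\infty\le1/8$ and zero for $|u|_\infty\ge1/4$. For a real power series $F(w)$ of finite norm, let $\mu_F$ be the signed measure with Fourier transform

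$$\chi(u/\rho)e^{-|u|^2/2}F(\mathrm iu).$$

The first lemma shows that $\mu_F$ is nearly a probability measure.

LEMMA A.1. *If $F(0)=1$ and $\|F-1\|\le1$, then $\varphi_F$ is a probability density, $\varphi_F\le3\varphi$, and $\|\mu_F-\varphi_F\|_1\le e^{-c\rho^2}$. Also $\|\mu_1-\varphi\|_1\le e^{-c\rho^2}$. If $F(0)=0$, then $\|\mu_F\|_1\le3\|F\|$.*

PROOF. Let $\ell=\lfloor\rho^2/4\rfloor$, let $F_0$ be the Taylor polynomial of $F$ of degree $\ell$, and put $h=\sum_{|\alpha|\le\ell}c_\alpha\mathrm{He}_\alpha$. The function $h\varphi$ has Fourier transform $e^{-|u|^2/2}F_0(\mathrm iu)$, so its integral is one.

For $G$ standard normal, $\mathrm{He}_a(x)=E(x+\mathrm iG)^a$, whence $|\mathrm{He}_a(x)|\le(|x|+\sqrt a)^a$. It follows that $|h-1|\le\|F-1\|\le1$ when $|x|_\infty\le\rho/2$. Moreover $\|h\|_{L^2(\varphi)}\le\sum_{|\alpha|\le\ell}|c_\alpha|\sqrt{\alpha!}\le2$. By Cauchy–Schwarz, the integral of $|h|\varphi$ outside this box is at most $Ce^{-\rho^2/16}$. Thus $\varphi_F$ is a density, $\varphi_F\le3\varphi$ and $\|\varphi_F-h\varphi\|_1\le e^{-c\rho^2}$.

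The Fourier transform of $\mu_F-h\varphi$ is

$$e^{-|u|^2/2}\bigl[\chi(u/\rho)(F-F_0)(\mathrm iu)+\{\chi(u/\rho)-1\}F_0(\mathrm iu)\bigr].$$

We have $|(F-F_0)(w)|\le2^{-\ell}$ for $|w|_\infty\le\rho/2$. For all complex $w$,

$$|F_0(w)|\le2\max(1,|w|_\infty/\rho)^\ell\le2e^{|w|_\infty^2/8}.$$

By Cauchy's estimates on unit polydiscs, every derivative of the transform of order at most $mq$ is bounded by

$$C(1+|u|)^{mq}\bigl[2^{-\ell}e^{-|u|^2/2}+e^{-|u|^2/4}I\{|u|\ge\rho/8\}\bigr].$$

This function has $L^2$ norm at most $e^{-c\rho^2}$. Since $(1+|x|)^{-mq}$ is square integrable, Plancherel's identity and Cauchy–Schwarz give $\|\mu_F-h\varphi\|_1\le e^{-c\rho^2}$. For $F=1$ we have $h=1$, which proves the second assertion. For the last one, scale to $\|F\|=1$ and write $\mu_F=\mu_{1+F}-\mu_1$. □

We next pass to a piecewise polynomial model. By Taylor's theorem there is a function $\bar\beta$, equal to some $\beta_{\theta_j}$ on each $\mathcal C_j$, with $\sup|\bar\beta-\beta|\le CL^{-s}$. In particular $|\theta_j|\le\sup|\bar\beta|\le M+1$. Let $\Lambda_i=Y_i^R(t)(\bar\beta-\beta)(v)^TZ_i(t)$ and $\lambda_i=Y_i(t)\lambda(t,v|Z_i(t))$, and define

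$$\frac{d\bar P}{dP}=\prod_i\exp\Bigl\{\iint\Lambda_i\,dN_i-\iint(e^{\Lambda_i}-1)\lambda_i\,dt\,dv\Bigr\}.$$

The logarithm of each factor is $\lesssim L^{-s}$ in absolute value, so the corresponding exponential local martingale is bounded. By Girsanov's theorem for marked point processes ([2], Chapter VIII), $\bar P$ is a probability under which $N_i$ has intensity $e^{\Lambda_i}\lambda_i$. Under Condition A the subjects remain i.i.d. The Kullback–Leibler divergence is $E\sum_i\iint(e^{\Lambda_i}-1-\Lambda_i)\lambda_i\lesssim nL^{-2s}$, so Pinsker's inequality gives

$$d_{TV}(P,\bar P)\lesssim n^{1/2}L^{-s}.\tag{6}$$

Lemmas A.2–A.4 refer to $\bar P$. Let $\mathcal G_g$ be the $\sigma$-field of stages $0,\dots,g$. Within stage $g$ we use the history of that stage enlarged by $\mathcal G_{g-1}$. The intensities are unchanged, by independence in version A and by the order of the stages in version B.

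Let $\mathsf p_i(t,v)\propto Y_i^R(t)e^{\bar\beta(v)^TZ_i(t)}$ be the risk-set probabilities of the stage. The following fact will be used repeatedly.

(M) *Suppose that a bounded process changes only at the failures in $\bigcup_j\mathcal N_{gj}$, and jumps by a bounded predictable amount $x_i(t,v)$ when subject $i$ fails at $(t,v)$. If $\sum_i\mathsf p_ix_i=0$ identically, then the process is a martingale.*

Indeed, its compensator is zero, whatever the baseline may be.

LEMMA A.2. *Let $\bar\pi=0$ in version A and $\bar\pi=\pi_n+d_{TV}(P,\bar P)$ in version B. There are events $\mathcal E_0\supset\dots\supset\mathcal E_Q$, with $\mathcal E_g\in\mathcal G_g$ and $\bar P(\mathcal E_Q^c)\le e^{-c\rho^2}+\bar\pi$, such that the following hold for all $j$.*

(a) *On $\mathcal E_0$, Step 1 is well defined, $|\hat\theta_j-\theta_j|\lesssim\delta$, and the weights of every stage $g\ge1$ satisfy $|A_\nu|\le C/b_g$. In version A, also $|\hat{\mathcal I}_j-\mathcal I_j|\lesssim\delta$, where $\mathcal I_j=J\int_{\mathcal C_j}ee^T\otimes\Sigma^R\,dv$.*

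(b) *On $\mathcal E_g$, $g\ge1$, we have $\#\mathcal N_{gj}\lesssim b_g$ and $|\sum_{\mathcal N_{gj}}A_\nu\Gamma_\nu-I|\lesssim\delta$. All partial sums of $U_{gj}(\theta_j)$, taken in time order, have norm $\lesssim\delta$.*

(c) *On $\mathcal E_1$, $\hat H_j\preceq H_j$. In version A, also $|b\hat H_j-C_j|\le C\gamma^{-2}$.*

PROOF. Let $\mathcal E_0$ be the event that the assertions about the pilot quantities hold, with sufficiently large constants. Let $\mathcal E_g$ be the event that, in addition, the assertions about stages $1,\dots,g$ hold.

The bound on the weights is automatic on $\mathcal E_0$. In version A it follows from $\mathcal I_j\succeq I/M$. In version B, (2) gives $|T_a|\le(1-\kappa^{-2})^a$ for all data, and $a(a+1)(1-\kappa^{-2})^{a-1}$ is bounded.

We use Bernstein's inequality ([19], Lemma 2.1). For a martingale starting at zero, with jumps bounded by $a$ and predictable variation bounded by $a'$, it says that the absolute value ever exceeds $x$ with probability at most $2\exp[-x^2/\{2(a'+ax)\}]$. The first three derivatives of $l_\nu$ are $\lesssim1$ at all real arguments, and the compensator of $\#\mathcal N_{gj}$ is $\lesssim b_g$. Apply the inequality to the coordinates of the following martingales, the last two of which are martingales by (M):

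- the compensated count of $\mathcal N_{gj}$;
- the compensated sum of $-l_\nu''(\theta_j)$ over $\mathcal N_{gj}$;
- the sum of $l_\nu'(\theta_j)$ over $\mathcal N_{0j}$;
- the sum of $1_{\mathcal E_0}b_gA_\nu l_\nu'(\theta_j)$ over $\mathcal N_{gj}$, $g\ge1$.

Outside an event of probability $e^{-c\rho^2}$, all of them are $\lesssim\rho b_g^{1/2}\le2\delta b_g$, uniformly in time, $g$ and $j$.

The compensator of the sum of $-l_\nu''(\theta_j)$ is

$$n'\iint_{v\in\mathcal C_j}ee^T\otimes\mathcal J\bigl(\mathbf S(t,\bar\beta(v))\bigr)\lambda_0(t,v)\,dt\,dv,\tag{7}$$

where $n'$ is the number of subjects in the stage and $\mathbf S$ is the average $\mathbf S^R$ formed from them. On the convex cone $|s_1|\le Rs_0$, the map $\mathcal J$ is Lipschitz with constant $C(1+R^2)$.

In version A, (7) divided by $b_g$ therefore differs from $\mathcal I_j$ by $\lesssim\Xi$, where

$$\Xi=J\int_{\mathcal C_j}\int_0^1\bigl|\mathbf S(t,\bar\beta(v))-E_P\mathbf S^R(t,\beta(v))\bigr|\lambda_0\,dt\,dv .$$

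The $\bar P$-mean of $\Xi$ is $\lesssim n_g^{-1/2}+L^{-s}$, and replacing one subject changes $\Xi$ by $\lesssim1/n_g$. The bounded differences inequality gives $\Xi\lesssim\rho n_g^{-1/2}+L^{-s}\le\delta$ for all $g,j$, outside an event of probability $e^{-c\rho^2}$.

In version B, discard the event on which the inequality in (B.2) fails, whose $\bar P$-probability is at most $\bar\pi$. Then (7), taken over any time interval of length $x$, lies between $bx(M^{-1}-CL^{-s})I$ and $bx\kappa I/2$.

In both versions, the concave function $b_0^{-1}\sum_{\mathcal N_{0j}}l_\nu$ now has gradient $\lesssim\delta$ at $\theta_j$. Its Hessian is $\preceq-I/(3M)$ on the ball of radius $r=\gamma\delta$ about $\theta_j$. It thus has a unique maximizer, at distance $\lesssim\delta$ from $\theta_j$. Replacing $\theta_j$ by $\hat\theta_j$ changes any sum of second derivatives within $\mathcal N_{gj}$ by $\lesssim\delta b_g$.

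In version A it follows that $|b_g^{-1}\sum_{\mathcal N_{gj}}\Gamma_\nu-\mathcal I_j|\lesssim\delta$ for all $g$, which completes (a) and (b). As $b/b_1=1+O(\gamma^{-2})$, we get $|b\hat H_j-C_j|\le C\gamma^{-2}$. Since $bH_j\succeq C_j+(\gamma^{-1}-\gamma^{-2})I$, (c) follows.

In version B, $b_{ga}\ge cb_g\gamma^{-4}$ and $\delta\gamma^4\to0$, so the inequalities in (2) hold in every subinterval. The recursion telescopes to $\sum A_\nu\Gamma_\nu=I-T_{\lceil\gamma^2\rceil}$. We have $|T_{\lceil\gamma^2\rceil}|\le e^{-c\gamma^2}\le\delta$, because $\log(1/\delta)=O(\gamma)$. Finally $|D_j|\le C$, so $|\hat H_j|\le Cb_1^{-2}\sum_a\kappa b_{1a}\le C/b$. This gives (c) for $\omega\ge C+1$. □

Write $[F]=\|F-F(\cdot,0)\|$. By the definition of $\mathsf D_a$,

$$\sum_a\|\mathsf D_aF\|=[F]/r,\qquad \|F-1\|=\|F(\cdot,0)-1\|+[F].\tag{8}$$

LEMMA A.3. *On $\mathcal E_g$, $g\ge1$, we have $\|F_{gj}-1\|\le1/3$ and $[F_{gj}]\le2^{1-g}/3$.*

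PROOF. Expand

$$l_\nu(\hat\theta_j+x)=l_\nu(\hat\theta_j)+x^Tl_\nu'(\hat\theta_j)-\tfrac12x^T\Gamma_\nu x+\Upsilon_\nu(x).\tag{9}$$

For complex $x$ with $|x|_\infty\le c/R$, every weighted average of the numbers $e^{x^T\xi_i}$ over the risk set is within $1/2$ of one. So $l_\nu(\hat\theta_j+x)-l_\nu(\hat\theta_j)$ is analytic and bounded by a constant there. By Cauchy's estimates, its coefficients of degree $a$ have absolute sum at most $(CR)^a$.

On $\mathcal E_0$, each coordinate of $\zeta_\nu(w)$, $\nu\in\mathcal N_{1j}$, has norm at most $z=C\gamma\rho b^{-1/2}\le r$. Hence

$$\|\Upsilon_\nu(\vartheta+\zeta_\nu)-\Upsilon_\nu(\vartheta)\|\le\sum_{a\ge3}(CR)^aa\,z(2r)^{a-1}\lesssim zr^2,\qquad bzr^2\le C\gamma^5\rho^{-1/2}.\tag{10}$$

Insert (9) in (3). The score terms cancel, as do the terms $w^T\hat H_jw/(2\sigma^2)$, leaving

$$\log F_{1j}=\frac{w^T}{\sigma}\Bigl[f(\hat\theta_j+\vartheta)-f(\hat\theta_j)-D_j\sum_{\mathcal N_{1j}}A_\nu\Gamma_\nu\vartheta\Bigr]+\sum_{\mathcal N_{1j}}\bigl[\Upsilon_\nu(\vartheta+\zeta_\nu)-\Upsilon_\nu(\vartheta)\bigr].$$

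On $\mathcal E_1$ the norm of this series is $\lesssim\rho\sigma^{-1}(r^2+\delta r)+bzr^2\lesssim\gamma^5\rho^{-1/2}$, and so tends to zero. This proves the case $g=1$.

For $g\ge2$, rewrite (4) as

$$F_{gj}-F_{g-1,j}(\cdot,0)=\sum_a\{\vartheta_a+U_{gj,a}(\hat\theta_j+\vartheta)\}\mathsf D_aF_{g-1,j}.$$

By (9),

$$\vartheta+U_{gj}(\hat\theta_j+\vartheta)=U_{gj}(\hat\theta_j)+\Bigl(I-\sum A_\nu\Gamma_\nu\Bigr)\vartheta+\sum A_\nu\Upsilon_\nu'(\vartheta).$$

On $\mathcal E_g$ we have $|U_{gj}(\hat\theta_j)|\lesssim|U_{gj}(\theta_j)|+|\hat\theta_j-\theta_j|\lesssim\delta$. Each coordinate of the last display therefore has norm $\lesssim\delta+\delta r+r^2$, hence at most $r/2$. By (8),

$$\|F_{gj}-F_{g-1,j}(\cdot,0)\|\le[F_{g-1,j}]/2 .$$

It follows that $[F_{gj}]\le[F_{g-1,j}]/2$ and $\|F_{gj}-1\|\le\|F_{g-1,j}-1\|$. □

The cubes share their risk sets, so their data are dependent. The next lemma shows that the $y_j$ are nevertheless almost independent.

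LEMMA A.4. *Given $\tilde\Omega$, let $y_j^\circ$ be independent $N(f(\theta_j),b^{-1}I_m\otimes\Omega_j)$ vectors. Then*

$$d_{TV}\{(\tilde\Omega,(y_j)_j),(\tilde\Omega,(y_j^\circ)_j)\}\le e^{-c\rho^2}+2\bar P(\mathcal E_Q^c).$$

PROOF. Condition on $\mathcal G_0$ and suppose that $\mathcal E_0$ occurs. Then $\vartheta_j=\theta_j-\hat\theta_j$ has $|\vartheta_j|\le r$, so substituting it for $\vartheta$ does not increase the norm of a series. For each cube we construct Fourier transforms $\phi_{0j},\dots,\phi_{Qj}$ of random signed measures, such that the product over $j$ is a martingale in $g$. Start with

$$\phi_{0j}(u)=\chi(u/\rho)\exp\Bigl\{\frac{\mathrm iu^Tf(\theta_j)}{\sigma}-\frac{u^TH_ju}{2\sigma^2}-\frac{|u|^2}{2}\Bigr\}.$$

Since $H_j\succeq0$, this is the transform of $\mu_1$ convolved with a normal law. By Lemma A.1, that measure is within $e^{-c\rho^2}$ of the law of $y_j^\circ/\sigma$.

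*Stage 1.* Go through $\mathcal N_{1j}$ in time order. Retain a failure if, with it included, at most $\gamma b$ failures have been retained and their contribution to $\hat H_j$ is $\preceq H_j$. This decision does not depend on which subject fails. On $\mathcal E_1$ all failures are retained. Writing $\sum^*$ for the sum over retained failures, define, on the support of $\chi(\cdot/\rho)$,

$$\phi_{1j}(u)=\phi_{0j}(u)\exp\Bigl\{\sum\nolimits^*\bigl[l_\nu(\theta_j+\zeta_\nu(\mathrm iu))-l_\nu(\theta_j)\bigr]\Bigr\},$$

and let $\phi_{1j}$ vanish elsewhere.

Fix $u_1,\dots,u_J$ in that support and build $\prod_j\phi_{1j}(u_j)$ in time order. Each failure affects only one factor. A retained failure of subject $i$ in cube $j$ multiplies the product by

$$e^{\zeta^T\xi_i}\Big/\sum_{i'}\mathsf p_{i'}e^{\zeta^T\xi_{i'}},\qquad \zeta=\zeta_\nu(\mathrm iu_j).$$

This multiplier is bounded and its $\mathsf p$-average is one. By (M), the product has expectation $\prod_j\phi_{0j}(u_j)$.

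Let $H_j^*\preceq H_j$ be the retained part of $\hat H_j$. By (9), $\phi_{1j}$ is the transform of $\mu_{F^\circ}$ convolved with a normal law of covariance $(H_j-H_j^*)/\sigma^2$ and some real mean, where

$$F^\circ(w)=\exp\Bigl\{\sum\nolimits^*[\Upsilon_\nu(\vartheta_j+\zeta_\nu(w))-\Upsilon_\nu(\vartheta_j)]\Bigr\}.$$

By (10), $\|\log F^\circ\|\lesssim\gamma^6\rho^{-1/2}$. So Lemma A.1 bounds the norm of this measure by $1+e^{-c\rho^2}$, whether or not $\mathcal E_1$ occurs.

On $\mathcal E_1$, definition (3) gives $\phi_{1j}(u)=\psi_j(u)F_{1j}(\mathrm iu,\vartheta_j)$, where

$$\psi_j(u)=\chi(u/\rho)\exp\Bigl\{\frac{\mathrm iu^T\hat f_j}{\sigma}-\frac{u^T(H_j-\hat H_j)u}{2\sigma^2}-\frac{|u|^2}{2}\Bigr\}.$$

*Stages $g\ge2$.* Let $U_{gj}^*$ be the sum $U_{gj}(\theta_j)$, stopped when its partial sums first exceed $r/2$ in norm. The summands are $\lesssim1/b_g$, so $|U_{gj}^*|\le r$. On $\mathcal E_g$ no stopping occurs. Put

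$$\phi_{gj}(u)=\phi_{g-1,j}(u)+1_{\mathcal E_{g-1}}\psi_j(u)\sum_aU^*_{gj,a}\,\mathsf D_aF_{g-1,j}(\mathrm iu,\vartheta_j).$$

Given $\mathcal G_{g-1}$, this is an affine function of $U_{gj}^*$. A failure therefore changes $\prod_j\phi_{gj}(u_j)$ by a predictable linear function of $l_\nu'(\theta_j)=\xi_i-\sum\mathsf p_{i'}\xi_{i'}$, and (M) applies again. Iterating over the stages,

$$\bar E\Bigl[\prod_j\phi_{Qj}(u_j)\Bigm|\mathcal G_0\Bigr]=\prod_j\phi_{0j}(u_j).\tag{11}$$

*Comparison of measures.* Let $\mathsf m_j$ and $\mathsf m_j^0$ have transforms $\phi_{Qj}$ and $\phi_{0j}$. Off $\mathcal E_1$ we have $\phi_{Qj}=\phi_{1j}$. On $\mathcal E_1$ we have $\phi_{Qj}(u)=\psi_j(u)F^*(\mathrm iu)$ for a real series $F^*$ with $F^*(0)=1$. By (8) and Lemma A.3,

$$\|F^*-1\|\le\tfrac13+\sum_{g\ge2}1_{\mathcal E_{g-1}}[F_{g-1,j}]\le1 .$$

Thus $\|\mathsf m_j\|_1\le1+e^{-c\rho^2}$ in all cases, and any product of these norms over distinct cubes is at most $2$. Fubini's theorem, (11) and uniqueness of Fourier transforms give

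$$\bar E\Bigl[\bigotimes_j\mathsf m_j\Bigm|\mathcal G_0\Bigr]=\bigotimes_j\mathsf m_j^0 .\tag{12}$$

On $\mathcal E_Q$ we have $F^*=F_{Qj}(\cdot,\vartheta_j)$, which is within $2^{-Q}$ of $F_{Qj}(\cdot,0)$ in norm. By Lemma A.1, $\mathsf m_j$ is then within $e^{-c\rho^2}$ of the law $\mathsf q_j$ of $y_j/\sigma$ given the data. Replacing one factor at a time yields

$$\Bigl\|\bigotimes_j\mathsf q_j-\bigotimes_j\mathsf m_j\Bigr\|_1\le e^{-c\rho^2}+3\cdot1_{\mathcal E_Q^c}.$$

In the same way, $\bigotimes_j\mathsf m_j^0$ is within $e^{-c\rho^2}$ of the law of $(y_j^\circ/\sigma)_j$. The law of $(y_j/\sigma)_j$ given $\mathcal G_0$ is the conditional mean of $\bigotimes_j\mathsf q_j$. By (12), the two conditional laws are at total variation distance at most $e^{-c\rho^2}+\frac32\bar P(\mathcal E_Q^c|\mathcal G_0)$. Off $\mathcal E_0$ this bound is trivial. Integration completes the proof. □

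PROOF OF THEOREMS 1 AND 3. The vectors in Lemma A.4 can be represented as

$$y_j^\circ=f(\theta_j)+n^{-1/2}J\int_{\mathcal C_j}e\otimes(\Omega_j^{1/2}dW).$$

With these in place of $y_j$, the first term of (5) becomes

$$\int_{[0,v]}\Pi\Phi(\bar\beta)\,dx+n^{-1/2}\int(\Pi1_{[0,v]})\tilde\Omega^{1/2}dW .$$

Since $\tilde\Omega$ is constant on each cube, the second term of (5) supplies the independent orthogonal part of the white noise. The resulting process has the conditional law of $\int_{[0,v]}\Pi\Phi(\bar\beta)+n^{-1/2}W_{\tilde\Omega}(v)$.

The function $\Phi(\beta)$ is Hölder of order $s$, so

$$\|\Pi\Phi(\bar\beta)-\Phi(\beta)\|_{L^2}\le\|\Phi(\bar\beta)-\Phi(\beta)\|_{L^2}+\|\Pi\Phi(\beta)-\Phi(\beta)\|_{L^2}\le CL^{-s}.$$

As $\tilde\Omega\succeq\gamma^{-1}I$, the Cameron–Martin formula shows that changing the drift to $\Phi(\beta)$ costs at most $C(\gamma n)^{1/2}L^{-s}$ in total variation. Returning from $\bar P$ to $P$ changes each of the two laws in $\Delta_n$ by at most $d_{TV}(P,\bar P)$. By (6) and Lemmas A.2 and A.4,

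$$\Delta_n\le C\gamma n^{1/2}L^{-s}+e^{-c\rho^2}+2\pi_n,$$

where $\pi_n$ is omitted in version A. Finally, $L^{-s}\le C\{(\gamma\log n)^{11/2}/n\}^{s/d}$, so the first two terms are $o(\varepsilon_n)$. □

PROOF OF THEOREM 2. By (6), $P(\mathcal E_Q)\to1$, and we work on this event. Uniformly in $j$ and $v\in\mathcal C_j$,

$$D_j=J\int_{\mathcal C_j}ee^T\otimes\dot\Phi(\beta_{\hat\theta_j})\,dx=I_m\otimes\dot\Phi(\beta(v))+o(1).$$

Both $\hat{\mathcal I}_j$ and $\Sigma(v)$ are $\succeq I/(2M)$. Lemma A.2(a) therefore gives

$$|C_j-I_m\otimes\Omega(v)|\le o(1)+CJ\int_{\mathcal C_j}|\Sigma^R(x)-\Sigma(v)|\,dx .\tag{13}$$

A bound of the same form holds for $|C_j-I_m\otimes C_j^0|$ and for $|\Omega_j-\Omega(v)|$. The integral over $v$ of the right side tends to zero, because $\Sigma^R\to\Sigma$ in $L^1$ and translation is continuous in $L^1$. Under the additional assumptions in (a), it tends to zero uniformly.

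Doob's inequality, applied in each coordinate of $v$, gives

$$E\bigl[\sup|W_{\tilde\Omega}-W_\Omega|^2\bigm|\tilde\Omega\bigr]\le C\int|\tilde\Omega^{1/2}-\Omega^{1/2}|^2\le C\int|\tilde\Omega-\Omega| .$$

Together with Theorem 1, this proves (a).

For (b), note that $|a_j(v)|\le1/J$, that $E(|X_j|^2|\text{data})\le C$ by Lemma A.1, and that $\tilde\Omega$ is bounded. The function $1_{[0,v]}-\Pi1_{[0,v]}$ vanishes outside at most $dL^{d-1}$ cubes. Given the data, the covariance of $n^{1/2}\tilde B(v)$ thus has norm at most

$$\frac CJ\sum_j\bigl(\gamma^{-2}+b|H_j-\hat H_j|\bigr)+\frac CL .$$

This tends to zero by Lemma A.2(c) and (13). The normalized difference of two runs therefore tends to zero at each $v$. It is tight in $C(\mathcal V)^q$ by (a), so it tends to zero uniformly. □

PROOF OF THEOREM 4. We compare the probabilities of guessing a majority of unknown signs in the two experiments. Choose a component of $\Phi$, say $\Phi_1$, and a unit vector $w$ with $\nabla\Phi_1(0)^Tw>0$. Let $D\ge4$ be a constant to be fixed later. Redefine $L$ to be an odd integer with $Dn\le J=L^d\le2Dn$.

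Take a nonzero smooth function $\psi$ supported inside $(0,1)^d$, with $|\psi|\le1$. Require it to be nonnegative for $x_1<1/2$ and odd under $x_1\mapsto1-x_1$. Let $\psi_j$ be its rescaled copy on $\mathcal C_j$. For $\eta\in\{-1,1\}^J$ put

$$\beta_\eta=aw\sum_j\eta_j\psi_j,\qquad a=c_1\min(L^{-s},n^{-1/2}),$$

with $c_1\le1$ so small that (A.1) holds with constant one. Let $\lambda_0=1$, let $Z$ be uniform on $\{-1,1\}^p$, and censor only at time one. Each covariate value has survival probability bounded below. Hence, for large $M$, these laws obey Condition A. By Hoeffding's inequality they also obey Condition B with $\pi_n\le e^{-cn}$.

For independent signs $\epsilon_1,\dots,\epsilon_J$ with means $x_1,\dots,x_J$, let $\Psi(x)=P(\sum\epsilon_j>0)$. Since $J$ is odd,

$$\Psi(0)=\tfrac12,\qquad \partial_j\Psi(x)=\tfrac12P\Bigl(\sum_{i\ne j}\epsilon_i=0\Bigr)\ge0 .$$

If at most $J/4$ of the means are nonzero, conditioning on the corresponding signs gives $\partial_j\Psi\le CJ^{-1/2}$. If all $|x_i|\le J^{-1/2}$, apply the arithmetic–geometric mean inequality over the sign vectors with sum zero. Each coordinate is positive in half of these vectors, so

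$$\partial_j\Psi(x)\ge2^{-J}\binom{J-1}{(J-1)/2}\prod_{i\ne j}(1-x_i^2)^{1/2}\ge cJ^{-1/2}.\tag{14}$$

Split each cube in half along the first coordinate. Let $\check\eta_j$ be the sign of the increment of $\check B_1$ over the first half minus its increment over the second, with zero counted as positive. Consider the event $\mathcal A=\{\sum_j\eta_j\check\eta_j>0\}$.

Give $\eta$ the uniform prior. By the symmetry of $\psi$, the total hazard $\int e^{\beta_\eta(v)^Tz}dv$ does not depend on $\eta$. The likelihood is therefore proportional to $\prod_je^{\eta_j\ell_j}$, where $\ell_j=a\sum\psi_j(V_i)w^TZ_i$ and the sum is over the observed failures, with marks $V_i$. Given the data and the randomization, the signs $\eta_j\check\eta_j$ are independent with means $\check\eta_j\tanh\ell_j$. At most $n\le J/4$ of these means are nonzero, and $\sum|\ell_j|\le an\sqrt p$. Hence

$$2^{-J}\sum_\eta P_\eta(\mathcal A)\le\tfrac12+Ca(n/D)^{1/2}.\tag{15}$$

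Now fix $\eta$ and replace $\check B$ by $B+n^{-1/2}W_{\check\Omega}$. Given $\check\Omega$, the differences of increments, multiplied by $\eta_j$, are independent and normal. Their means are at least $ca/J$ and their variances are $n^{-1}\int_{\mathcal C_j}\check\Omega_{11}$. So every sign $\eta_j\check\eta_j$ has nonnegative mean, and the conditional probability of $\mathcal A$ is at least $1/2$.

If $\int|\check\Omega|\le C_0$, at least half of the variances are at most $2C_0/(nJ)$. The corresponding signs have means at least $x_0=c_2a(n/J)^{1/2}$, where $c_2\le1$, so that $x_0\le J^{-1/2}$. By monotonicity of $\Psi$ we may lower these means to $x_0$ and all others to zero. Then (14) bounds the conditional probability of $\mathcal A$ below by $1/2+cx_0J^{1/2}$.

Since $\int|\check\Omega|\le C_0$ with probability at least $1/2$, the probability of $\mathcal A$ after the replacement is at least $1/2+c_3an^{1/2}$ for every $\eta$. Here $c_3>0$ does not depend on $D$. Comparison with (15) gives

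$$\sup_P\Delta_n(\check B,\check\Omega)\ge(c_3-CD^{-1/2})\,an^{1/2}.$$

Choose $D$ with $CD^{-1/2}\le c_3/2$. Then $an^{1/2}\ge c\min(1,n^{1/2-s/d})$ completes the proof. □
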